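# A SHORT PROOF THAT DRIFT CAN PUSH THE ORNSTEIN-UHLENBECK SPECTRAL GAP TO INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damak, Franke and Yaakoubi proved that weighted divergence free drifts can make the spectral gap of the planar Ornstein-Uhlenbeck diffusion arbitrarily large. We give a short proof of this theorem, with smooth bounded vector fields defined by one closed formula, amplitude included. The proof consists in testing the eigenvalue equation against an oscillating function. It extends to every dimension $d\ge 2$ and every smooth positive probability density whose weighted Sobolev space $H^1$ embeds compactly in $L^2$. It gives no rate for the growth of the gap.

*2020 Mathematics Subject Classification.* Primary: 60J60; Secondary: 35P15, 47D07.

*Key words and phrases.* Non-reversible diffusion, spectral gap, weighted divergence free drift, oscillating test function.

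## 1. Introduction

This paper is about how much a measure preserving drift can speed up the convergence of a diffusion to equilibrium. Let $\varphi=Z^{-1}e^{-V}$ be a smooth probability density on $\mathbb R^d$, and consider
$$dX(t)=-\nabla V(X(t))\,dt+u(X(t))\,dt+\sqrt2\,dB(t),$$
where $B$ is a Brownian motion and $\operatorname{div}(\varphi u)=0$. Under suitable growth conditions, the equilibrium measure is $\gamma_\varphi=\varphi\,dx$ for every such $u$. The speed of convergence does depend on $u$. It is commonly measured by the spectral gap $\rho_u$ of the generator
$$A_uf=\Delta f-\nabla V\cdot\nabla f+u\cdot\nabla f .$$

Hwang, Hwang-Ma and Sheu [10] proved that $\rho_u\ge\rho_0$. On compact manifolds, Franke, Hwang, Pai and Sheu [7] expressed $\lim_{c\to\infty}\rho_{cu}$ through the $H^1$-eigenfunctions of $u\cdot\nabla$. Constantin, Kiselev, Ryzhik and Zlatoš [4] showed that relaxation becomes arbitrarily fast as $c\to\infty$ exactly when these eigenfunctions are all constant, and Wei [14] simplified their proof. Drifts with arbitrarily large gap were constructed on tori by Hwang and Pai [11] and on compact surfaces by Franke and Yaakoubi [8, 9]. See also [12] for cellular flows and [3] for time dependent mixing flows.

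Damak, Franke and Yaakoubi [5] proved that $\rho_u$ can be arbitrarily large for the planar Ornstein-Uhlenbeck diffusion, and asked about higher dimensions. They construct oscillating closed flow lines and adjust the return times to exclude $H^1$-eigenfunctions of $u\cdot\nabla$ with non-zero eigenvalue. They then bound the limit from [7] by isoperimetric estimates, a rearrangement and Cheeger's inequality. More recently, Feng, Li, Liu and Xu [6] obtained arbitrarily fast relaxation on the whole space under growth conditions on $V$ which allow Gaussian tails. They use rescaled cellular flows, diffeomorphisms, and a Lyapunov function to control the behavior at infinity. Both works first send the amplitude of a fixed field to infinity, and then estimate the eigenfunctions of $u\cdot\nabla$ as the field becomes finer.

We let amplitude and frequency grow together. Our $n$-th field is, to leading order, radial with speed proportional to $n^2\cos(n\theta)$. If the gaps stayed bounded, normalized mean-zero eigenfunctions would converge along a subsequence to some $f\in H^1$. Testing the eigenvalue equation against $\cos(n\theta)$ times a cutoff shows that $f$ is constant along rays from the origin. Such a function has infinite energy unless it is constant, which gives a contradiction.

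The only tools are the Lax-Milgram lemma, the compact embedding of $H^1$ in $L^2$, and the Riemann-Lebesgue lemma. We need neither the limit formula of [7] nor any information on the flow lines or on the eigenfunctions of $u\cdot\nabla$.

Several ingredients come from earlier work. Fast oscillation in the angle is the idea of [5], although our fields are different. Extracting a limit from eigenfunctions of bounded energy is standard in large drift problems [1, 7, 14]. Oscillating test functions are Tartar's method in homogenization; see [2] for its use with oscillating drifts. The mechanism behind the choice of field is Taylor dispersion [13], by which a strong shear enhances diffusion along its own direction.

### 1.1. Definitions and notation

Except in Theorem 1.2 and Section 4.2, we work on $\mathbb R^2$ with
$$\varphi(x)=\frac1{2\pi}e^{-|x|^2/2}.$$
Let $L^2$ be the complex space $L^2(\gamma_\varphi)$, with scalar product $\langle f,g\rangle=\int f\bar g\,d\gamma_\varphi$ and norm $\|\cdot\|$. Let $H^1$ be the space of all $f\in L^2$ whose weak gradient is in $L^2$. By truncation and mollification, $C_c^\infty$ is dense in $H^1$.

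The embedding $H^1\subset L^2$ is compact. Indeed, if $f_\alpha$ are the coefficients of $f$ in the orthonormal Hermite basis, then $\|\nabla f\|^2=\sum_\alpha|\alpha||f_\alpha|^2$. Hence $f$ lies within distance $N^{-1/2}\|\nabla f\|$ of the polynomials of degree less than $N$.

Let $u$ be a smooth bounded real vector field with $\operatorname{div}(\varphi u)=0$. Integration by parts gives
$$\langle u\cdot\nabla f,g\rangle=-\langle f,u\cdot\nabla g\rangle\qquad(f,g\in H^1).$$
The generator $A_u=A_0+u\cdot\nabla$ has the same domain as the self-adjoint operator $A_0$, and is characterized by
$$\langle A_uf,g\rangle=-\langle\nabla f,\nabla g\rangle+\langle u\cdot\nabla f,g\rangle\qquad\text{for all } g\in H^1. \tag{1}$$
The choices $g=1$ and $g=f$ yield
$$\langle A_uf,1\rangle=0,\qquad \operatorname{Re}\langle A_uf,f\rangle=-\|\nabla f\|^2,\qquad |\operatorname{Im}\langle A_uf,f\rangle|\le\|u\|_\infty\|\nabla f\|\,\|f\|. \tag{2}$$

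**Remark 1.** By the Lax-Milgram lemma, $1-A_u$ has an inverse which is bounded from $L^2$ to $H^1$. Thus $A_u$ has compact resolvent, and its spectrum $\sigma(A_u)$ consists of eigenvalues.

### 1.2. Main result

The spectral gap is
$$\rho_u=-\sup\{\operatorname{Re}z\,;\ z\in\sigma(A_u)\setminus\{0\}\}.$$
Let $(r,\theta)$ be polar coordinates, with unit vectors $e_r=(\cos\theta,\sin\theta)$ and $e_\theta=(-\sin\theta,\cos\theta)$. The following statement contains the main theorem of [5].

**Theorem 1.1.** *Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$ and let $a(r)=e^{-r^2-1/r^2}$. For $n\ge1$ put $u_n(0)=0$ and*
$$u_n=\frac{n^2}{\varphi}\Big(\frac{a(r)}{r}\cos(n\theta)\,e_r-\frac{a'(r)}{n}\sin(n\theta)\,e_\theta\Big)\qquad(r>0). \tag{3}$$
*Then each $u_n$ is smooth and bounded, $\operatorname{div}(\varphi u_n)=0$, and*
$$\lim_{n\to\infty}\rho_{u_n}=\infty .$$

A few more lines give the following extension, which covers the Ornstein-Uhlenbeck diffusion in every dimension $d\ge2$. Results on the whole space for non-Gaussian densities already appear in [6].

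**Theorem 1.2.** *Let $d\ge2$, and let $\varphi$ be a smooth positive probability density on $\mathbb R^d$ for which the embedding $H^1(\gamma_\varphi)\subset L^2(\gamma_\varphi)$ is compact. Then there are smooth bounded vector fields $u_n$ with $\operatorname{div}(\varphi u_n)=0$ and $\rho_{u_n}\to\infty$.*

## 2. Construction of the vector field

The field $\varphi u_n$ is the rotated gradient of the stream function $n\,a(r)\sin(n\theta)$. In this section we check that $u_n$ is admissible and almost radial.

**Proposition 1.** *The fields (3) are smooth and satisfy $\operatorname{div}(\varphi u_n)=0$. There is a constant $C$ such that, for all $n$,*
$$\|u_n\|_\infty\le Cn^2,\qquad \Big\|\frac{u_n}{n^2}-\frac{a}{r\varphi}\cos(n\theta)\,e_r\Big\|_\infty\le\frac Cn . \tag{4}$$

*Proof.* Because of the factor $e^{-1/r^2}$, the field $u_n$ and all its derivatives tend to zero at the origin. So $u_n$ is smooth. In polar coordinates,
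$$\operatorname{div}(\varphi u_n)=\frac{n^2}{r}\Big(\partial_r\big(a\cos(n\theta)\big)-\partial_\theta\Big(\frac{a'}{n}\sin(n\theta)\Big)\Big)=0 .$$
Finally, (4) holds because the functions
$$\frac{a}{r\varphi}=\frac{2\pi}{r}\,e^{-r^2/2-1/r^2},\qquad \frac{a'}{\varphi}=4\pi\,(r^{-3}-r)\,e^{-r^2/2-1/r^2}$$
are bounded. $\square$

## 3. Limit arguments

In this section we show that a limit of eigenfunctions with bounded energy must be constant. We identify $\mathbb R^2\setminus\{0\}$ with $\Omega=(0,\infty)\times(\mathbb R/2\pi\mathbb Z)$, so that $d\gamma_\varphi=r\varphi\,dr\,d\theta$. By the Riemann-Lebesgue lemma, if $G_n$ converges in $L^1(\Omega,dr\,d\theta)$, then for each fixed integer $m\ge1$,
$$\int_\Omega G_n\cos(mn\theta)\,dr\,d\theta\longrightarrow0 . \tag{5}$$

**Proposition 2.** *Suppose that, along a sequence of integers $n\to\infty$,*
$$A_{u_n}f_n=z_nf_n,\qquad \|\nabla f_n\|=O(1),\qquad z_n=O(n^2),\qquad f_n\to f\ \text{ in }L^2 .$$
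*Then $\partial_rf=0$ on $\Omega$ in the sense of distributions.*

*Proof.* Fix a real function $\chi\in C_c^\infty(\Omega)$ and put $g_n=\chi\cos(n\theta)$. Taking $g=g_n$ in (1) and dividing by $n^2$, we get
$$\Big\langle\frac{u_n}{n^2}\cdot\nabla f_n,\,g_n\Big\rangle=\frac1{n^2}\langle\nabla f_n,\nabla g_n\rangle+\frac{z_n}{n^2}\langle f_n,g_n\rangle . \tag{6}$$
The right side tends to zero. For its first term this holds because $\|\nabla g_n\|=O(n)$. For its second term, $z_n/n^2$ is bounded, and $\langle f_n,g_n\rangle\to0$ by (5) with $G_n=f_n\chi r\varphi$.

By (4) and an integration by parts in $r$, the left side of (6) equals
$$\int_\Omega a\chi\cos^2(n\theta)\,\partial_rf_n\,dr\,d\theta+O(1/n)=-\int_\Omega f_n\,\partial_r(a\chi)\cos^2(n\theta)\,dr\,d\theta+O(1/n).$$
Write $\cos^2(n\theta)=\frac12+\frac12\cos(2n\theta)$ and apply (5) with $G_n=f_n\partial_r(a\chi)$. In the limit, (6) becomes
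$$\int_\Omega f\,\partial_r(a\chi)\,dr\,d\theta=0 .$$
Since $a$ is smooth and positive on $\Omega$, every real test function has the form $a\chi$. $\square$

The other ingredient is the classical fact that a non-constant function of the angle has infinite energy near the origin.

**Lemma 3.1.** *If $f\in H^1$ and $\partial_rf=0$ on $\Omega$, then $f$ is constant.*

*Proof.* The function $\partial_\theta f$ is locally square integrable on $\Omega$, and its distributional $r$-derivative vanishes. It therefore agrees almost everywhere with a function $h(\theta)$. Hence
$$\infty>\|\nabla f\|^2=\int_0^{2\pi}|h(\theta)|^2\,d\theta\int_0^\infty\frac{e^{-r^2/2}}{2\pi r}\,dr .$$
The last integral diverges at $r=0$, so $h=0$. Thus $\nabla f=0$ almost everywhere. $\square$

## 4. Proof of the main result

### 4.1. Proof of Theorem 1.1

By Proposition 1, it only remains to show that $\rho_{u_n}\to\infty$. Suppose instead that there is a $K>0$ with $\rho_{u_n}<K$ for infinitely many $n$. For these $n$, Remark 1 provides $z_n$ and $f_n$ with
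$$A_{u_n}f_n=z_nf_n,\qquad\|f_n\|=1,\qquad z_n\ne0,\qquad\operatorname{Re}z_n>-K .$$
From (2) and (4) we obtain
$$\langle f_n,1\rangle=0,\qquad\|\nabla f_n\|^2\le K,\qquad|z_n|\le K+Cn^2\sqrt K . \tag{7}$$
A subsequence of $(f_n)$ therefore converges to some $f\in H^1$, weakly in $H^1$ and strongly in $L^2$. By Proposition 2 and Lemma 3.1, $f$ is constant. This is impossible, since $\langle f,1\rangle=0$ and $\|f\|=1$. $\square$

**Remark 2.** The same argument controls the prefactor in the exponential decay. Put
$$\Psi_n=\inf\big\{\|(A_{u_n}-z)f\|\,;\ z\in i\mathbb R,\ f\in D(A_{u_n}),\ \langle f,1\rangle=0,\ \|f\|=1\big\}.$$
If $\Psi_n<K$ infinitely often, there are normalized mean-zero $f_n$ with $A_{u_n}f_n=z_nf_n+h_n$, where $z_n\in i\mathbb R$ and $\|h_n\|<K$. Then (2) and (4) again give (7), and the right side of (6) only gains the term $n^{-2}\langle h_n,g_n\rangle\to0$. We reach the same contradiction, so $\Psi_n\to\infty$.

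Wei's theorem [14, Theorem 1.3] states that an m-accretive operator $H$ on a Hilbert space satisfies $\|e^{-tH}\|\le e^{\pi/2-t\Psi}$ for $t\ge0$. Here $\Psi$ is the infimum of $\|(H-i\lambda)f\|$ over real $\lambda$ and unit vectors $f\in D(H)$. By (2) and Remark 1, it applies to $-A_{u_n}$ on the mean-zero functions. Hence
$$\big\|e^{tA_{u_n}}f-\langle f,1\rangle\big\|\le e^{\pi/2-t\Psi_n}\,\big\|f-\langle f,1\rangle\big\|\qquad(f\in L^2,\ t\ge0).$$

### 4.2. Proof of Theorem 1.2

The compact embedding is now a hypothesis, and (1), (2) and Remark 1 hold as before. We use cylindrical coordinates
$$x=(r\cos\theta,r\sin\theta,x_3,\dots,x_d),\qquad y=(y_1,\dots,y_{d-1})=(r,x_3,\dots,x_d).$$
Let $\Omega=\{r>0\}$, so that $d\gamma_\varphi=r\varphi\,dy\,d\theta$ on $\Omega$. Write $\partial_j=\partial/\partial y_j$, and let $E_j$ be the corresponding unit vector.

Choose a smooth positive function $w$ on $\mathbb R^d$, depending only on $|x|$, such that $(w+|\nabla w|)/\varphi$ is bounded. For the standard Gaussian, take $w=e^{-|x|^2}$. In general, let $(\zeta_m)_{m\ge1}$ be a locally finite partition of unity by smooth radial functions with compact support. Then take $w=\sum_m\varepsilon_m\zeta_m$, where $\varepsilon_m>0$ is so small that $\varepsilon_m(\zeta_m+|\nabla\zeta_m|)\le2^{-m}\varphi$.

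The function $a=e^{-1/r^2}w$ depends only on $y$. We give each direction $E_j$ its own frequency and put
$$u_n=\frac{n^2}{\varphi}\sum_{j=1}^{d-1}\Big(\frac ar\cos(jn\theta)\,E_j-\frac{\partial_ja}{jn}\sin(jn\theta)\,e_\theta\Big).$$
As in Proposition 1, this field extends smoothly by zero to $\{r=0\}$. The formula
$$\operatorname{div}\Big(\sum_jW_jE_j+W_\theta e_\theta\Big)=\frac1r\Big(\sum_j\partial_j(rW_j)+\partial_\theta W_\theta\Big)$$
shows that $\operatorname{div}(\varphi u_n)=0$. The functions $a/(r\varphi)$ and $\partial_ja/\varphi$ are bounded. Thus $\|u_n\|_\infty=O(n^2)$, and the $e_\theta$-component of $u_n/n^2$ is uniformly $O(1/n)$.

Suppose that $\rho_{u_n}$ does not tend to infinity, and choose $z_n$, $f_n$ and $f$ as in Section 4.1. Fix $1\le k\le d-1$ and a real $\chi\in C_c^\infty(\Omega)$, and use (6) with $g_n=\chi\cos(kn\theta)$. The right side tends to zero as before. The left side equals
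$$-\sum_{j=1}^{d-1}\int_\Omega f_n\,\partial_j(a\chi)\cos(jn\theta)\cos(kn\theta)\,dy\,d\theta+O(1/n).$$
Since $2\cos(jn\theta)\cos(kn\theta)=\cos((j-k)n\theta)+\cos((j+k)n\theta)$, the Riemann-Lebesgue lemma shows that its limit is $-\frac12\int_\Omega f\,\partial_k(a\chi)\,dy\,d\theta$.

It follows that $\partial_kf=0$ for every $k$, so $\partial_\theta f$ is a function $h(\theta)$. On the bounded set where $y\in(0,1)^{d-1}$, we have $\varphi\ge c$ for some $c>0$. Therefore
$$\infty>\|\nabla f\|^2\ge c\int_0^{2\pi}|h(\theta)|^2\,d\theta\int_0^1\frac{dr}r .$$
Thus $h=0$ and $f$ is constant, which contradicts $\langle f,1\rangle=0$ and $\|f\|=1$. $\square$

## REFERENCES

[1] H. Berestycki, F. Hamel and N. Nadirashvili, Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, *Comm. Math. Phys.*, **253** (2005), 451–480.

[2] M. Briane and P. Gérard, A drift homogenization problem revisited, *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, **11** (2012), 1–39.

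[3] A. Christie, Y. Feng, G. Iyer and A. Novikov, Speeding up Langevin dynamics by mixing, arXiv:2303.18168.

[4] P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš, Diffusion and mixing in fluid flow, *Ann. of Math. (2)*, **168** (2008), 643–674.

[5] M. Damak, B. Franke and N. Yaakoubi, Accelerating planar Ornstein-Uhlenbeck diffusion with suitable drift, *Discrete Contin. Dyn. Syst.*, **40** (2020), 4093–4112.

[6] Y. Feng, L. Li, J.-G. Liu and X. Xu, Accelerating sampling via asymptotic relaxation enhancing flows, arXiv:2604.23981.

[7] B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu, The behavior of the spectral gap under growing drift, *Trans. Amer. Math. Soc.*, **362** (2010), 1325–1350.

[8] B. Franke and N. Yaakoubi, On how to use drift to push the spectral gap of a diffusion on $S^2$ to infinity, *Quart. Appl. Math.*, **74** (2016), 321–335.

[9] B. Franke and N. Yaakoubi, Accelerating diffusion on compact Riemannian surfaces by incompressible drift, *Anal. Appl. (Singap.)*, **15** (2017), 653–666.

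[10] C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating diffusions, *Ann. Appl. Probab.*, **15** (2005), 1433–1444.

[11] C.-R. Hwang and H.-M. Pai, Accelerating Brownian motion on $N$-torus, *Statist. Probab. Lett.*, **83** (2013), 1443–1447.

[12] G. Iyer, X. Xu and A. Zlatoš, Convection-induced singularity suppression in the Keller-Segel and other non-linear PDEs, *Trans. Amer. Math. Soc.*, **374** (2021), 6039–6058.

[13] G. I. Taylor, Dispersion of soluble matter in solvent flowing slowly through a tube, *Proc. Roy. Soc. London Ser. A*, **219** (1953), 186–203.

[14] D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, *Sci. China Math.*, **64** (2021), 507–518; arXiv:1811.11904.
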